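# A Local Converse to Invariant Filtering and the Universality of Multi-Frame Groups for Rigid Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Invariant filters rely on an estimation error whose dynamics and innovation do not depend on the estimate. This autonomy is usually obtained by guessing a Lie group, and a failed guess proves nothing. We remove the guess, locally, for real analytic observable systems with submersive outputs. Each sensor is either *rigid* (valued in a Euclidean space or the 2-sphere, with an isometric innovation) or *free* (with an arbitrary innovation). Free sensors are assumed not to measure a closed subsystem. We attach to the system a canonical finite-dimensional Lie algebra and a terminating rank test. If any error coordinates give autonomy up to the order at which the test stops, then the system is linear observed on a local homogeneous space. If all sensors are rigid, it is a quotient of a multi-frame system restricted to a subgroup, and order $3m+3$ suffices for $m$ three-axis sensors in any state dimension. With one scalar sensor, only state-affine systems and a family on $\mathrm{SL}(2,\mathbb R)$ occur. Depth-camera inertial odometry with unknown extrinsics is treated as an application.

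## I. Introduction

A linear observed system has group affine dynamics and outputs given by a group action. Its invariant error evolves independently of the estimate, which is the basis of the stability theory of the invariant extended Kalman filter [2], [3]. Equivariant filters extend the design to homogeneous spaces [4]. The difficult step is to find the group. Barrau and Bonnabel covered many navigation problems with the two-frame group (TFG) [5]. Liu and Shen built the multi-frame group (MFG) from it and listed linear observed systems on that group [1]. A group for articulated bodies is given in [6].

As pointed out in [1], for a given system one generally does not know whether any suitable group exists. If the system is missing from these lists, another group might work, or an error that comes from no group at all. The characterizations in [2], [3] fix the group in advance. Later ones start from a connection [7] or from given group actions [8], [9]. The closest intrinsic results are those of Jouan [10] and of van Goor and Mahony [11]. For transitive dynamics, they characterize linear systems on homogeneous spaces and systems with a synchronous error, respectively, by a complete finite-dimensional accessibility algebra. Neither result involves the outputs, and a group generated by the dynamics need not act on them. We treat dynamics and outputs together, with no geometric structure given on the state space.

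The contributions, under assumptions (A1) and (A2) below, are the following.

- A canonical finite-dimensional Lie algebra contains the generators of every linear observed structure, and a terminating rank test decides whether one exists near generic points (Theorems 1 and 2).
- Autonomy to a finite order, in arbitrary error coordinates, forces a local linear observed structure (Theorem 2).
- For rigid sensors, multi-frame systems are locally the only possibility, up to subgroups and unobservable quotients (Theorem 3). Systems with one scalar sensor are also classified (Theorem 4).
- The odometry example of [1] is exactly linear observed if three non-collinear landmarks are processed jointly. If a landmark is processed on its own, even the Jacobians cannot be made independent of the estimate (Proposition 1).

The passage from finite order to exact symmetry follows the idea of Singer's theorem on infinitesimally homogeneous spaces [12]. The prolongation method is classical [13], [14]. Finiteness rests on Gabber's theorem [15]; see [16] for a related use of characteristic varieties. Observers based on output injection, or on an error of larger dimension than the state [17], are outside our scope.

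## II. Preliminaries

All objects are real analytic. On a connected manifold $M$ of dimension $n\ge2$, consider

$$\Sigma:\qquad \dot x=f_u(x),\qquad y_j=h_j(x),\quad j=1,\dots,m. \tag{1}$$

Each $h_j:M\to M_j$ is a submersion. Put $p_j=\dim M_j\ge 1$ and $K_j=\ker dh_j$. Each sensor is declared to be of one of two types.

- For a **free** sensor, every local diffeomorphism of $M_j$ is *admissible*.
- For a **rigid** sensor, $M_j$ is $\mathbb R^{d_j}$ or the unit sphere $S^2\subset\mathbb R^3$ (then $d_j=3$), and only isometries are admissible. We write $\mu_j$ for the pull-back of the metric by $h_j$.

The usual innovation $\hat R^{\top}(y-\hat y)$, which preserves isotropic noise, is of the rigid type.

For a word $\alpha=(u_1,\dots,u_r)$ and $t\in\mathbb R^r$, let $w=(\alpha,t)$. Let $\Phi_w$ be the flow that applies $u_1$ for time $t_1$, then $u_2$ for time $t_2$, and so on. Put
$$h_{j,w}=h_j\circ\Phi_w,\qquad K_{j,w}=\ker dh_{j,w},\qquad \mu_{j,w}=\Phi_w^*\mu_j.$$
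"For all $w$" means for all words and all $t$ near $0$. Let $\mathcal Y_j$ be the set of fields $\mathrm{ad}_{f_{u_1}}\cdots\mathrm{ad}_{f_{u_r}}Y$, where $r\ge0$ and $Y$ runs over a local frame of $K_j$.

**(A1)** At some point, the differentials of the functions $f_{u_1}\cdots f_{u_r}h_j^a$ span the cotangent space. Here $h_j^a$ are the coordinates of $h_j$.

**(A2)** For each free sensor $j$, the Lie algebra generated by $\mathcal Y_j$ spans the tangent space at some point.

By analyticity, both then hold on an open dense set. (A1) is the observability rank condition, and at a point it is equivalent to $\bigcap_{j,w}K_{j,w}=0$. (A2) says that, near generic points, no nonconstant vector function of $y_j$ obeys a closed differential equation driven by $u$ alone. It is vacuous if all sensors are rigid.

**Definition 1.** An *error model near $x$* consists of

- a manifold $Z$ of observer states, with vector fields $\hat f_u$;
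- a family, indexed by $z\in Z$, of local diffeomorphisms $\rho_z$ from a neighborhood of $0\in\mathbb R^n$ into $M$, such that the estimate $\pi(z)=\rho_z(0)$ is a submersion onto a neighborhood of $x$ and takes $\hat f_u$ to $f_u$;
- families of admissible maps $\iota_{j,z}$ defined near $h_j(\pi(z))$.

Writing the true state as $\rho_z(\varepsilon)$, with $\dot z=\hat f_u(z)$, gives the error dynamics and innovations

$$\dot\varepsilon=a_u(z,\varepsilon),\qquad r_j(z,\varepsilon)=\iota_{j,z}\big(h_j(\rho_z(\varepsilon))\big),$$

where $a_u(z,0)=0$. The model is *autonomous to order $N$* if the $N$-jets at $\varepsilon=0$ of all $a_u(z,\cdot)$ and $r_j(z,\cdot)$ are independent of $z$. It is *exact* if these maps themselves are independent of $z$.

Multiplicative, invariant and equivariant filters all use error models. Order one means that the Jacobians do not depend on the estimate. The dimension of $Z$ is arbitrary.

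A vector field on a connected Lie group $G$ is *group affine* if it is the sum of a left-invariant field and the generator of a one-parameter group of automorphisms. Such fields form a finite-dimensional Lie algebra that normalizes the right-invariant fields. Compositions $\Psi_w$ of their flows satisfy

$$\Psi_w(gg')=\varphi_w(g)\,\Psi_w(g'), \tag{2}$$

with $\varphi_w$ in the identity component of $\mathrm{Aut}(G)$ [3], [10].

**Definition 2.** $\Sigma$ is *linear observed near $x$* if there is a Lie group $G$ with the following properties. It acts locally and transitively on $M$ near $x$, it acts locally on each $M_j$ by admissible maps, and each $h_j$ is equivariant. Moreover, the map $g\mapsto g\cdot x$ takes some group affine fields $F_u$ to the $f_u$.

All actions are left actions; right actions correspond to the opposite group. If $\dim G=n$, then $M$ carries a local *group law* with identity $x$, and we recover the notion of [3]. In general $M$ is a local homogeneous space.

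Finally, $\mathrm{TFG}(d,k)$ is the group of matrices $\begin{bmatrix}R&*\\0&I_k\end{bmatrix}$ with $R\in\mathrm{SO}(d)$. A *multi-frame system* is a system on $\prod_j\mathrm{TFG}(d_j,k)$ of the form

$$\dot T_j=\begin{bmatrix}\Theta_j&*\\0&L_j\end{bmatrix}T_j+T_j\begin{bmatrix}\Theta_j'&*\\0&-L_j\end{bmatrix},\qquad y_j=[\,I\ \ 0\,]\,T_jb_j. \tag{3}$$

The blocks depend on $u$, the matrices $\Theta_j,\Theta_j'$ are skew, and the vectors $b_j$ are constant. When the $d_j$ are equal, this product is the MFG in its block-diagonal form [1, Theorem 1], and (3) belongs to the list in [1, Section IV].

## III. Construction of the Automorphism Algebra

**Definition 3.** The *automorphism algebra* $\mathfrak s_x$ is the largest space of germs of vector fields at $x$ that is invariant under all $\mathrm{ad}_{f_u}$ and whose elements project under every $h_j$. For a rigid sensor, the projection must be a Killing field.

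The Lie algebra generated by such a space has the same properties, so $\mathfrak s_x$ is a Lie algebra. We call it *transitive* if its values span $T_xM$.

In a small connected chart, the projection conditions are first-order linear equations $P(X)=0$. For a free sensor, $P(X)=Y(Xh_j^a)$ with $Y$ in a frame of $K_j$. For a rigid sensor, $P(X)$ is a component of $\mathcal L_X\mu_j$. Define

$$(\delta_uP)(X)=f_u\big(P(X)\big)-P([f_u,X]).$$

The second derivatives of $X$ cancel, so $\delta_uP$ has order at most one. Let $\mathcal E$ be the set of all $\delta_{u_1}\cdots\delta_{u_r}P$ with $r\ge 0$. By induction on $r$, $\mathfrak s_x$ is exactly the space of solution germs of $\mathcal E$.

Up to factorials, the elements of $\mathcal E$ are the Taylor coefficients in $t$ of $X\mapsto\Phi_w^*\big(P(\Phi_{w*}X)\big)$. Hence $\mathcal E$ is equivalent to

$$(\Phi_w^*Y)(Xh^a_{j,w})=0\ \ \text{(free)},\qquad \mathcal L_X\mu_{j,w}=0\ \ \text{(rigid)} \tag{4}$$

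for all $w$. In other words, $X$ preserves every $K_{j,w}$, respectively every $\mu_{j,w}$.

For $l\ge1$, let $\mathcal R_l(x)$ be the space of $l$-jets of fields $X$ at $x$ for which every $P(X)$, $P\in\mathcal E$, has zero $(l-1)$-jet at $x$. For $0\le k\le l$, let $c_{k,l}(x)$ be the dimension of its image in the space $J^k$ of $k$-jets. This number is a difference of ranks of analytic matrices. It therefore takes a single value $c_{k,l}$ on an open dense set.

**Rank test.** For $N=2,3,\dots$, stop as soon as

$$c_{0,N}<n, \tag{T1}$$

or, with $l=N-1$ and some $1\le k\le l$,

$$c_{k-1,l}=c_{k,l}=c_{k,l+1}=c_{k+1,l+1}. \tag{T2}$$

Let $N(\Sigma)$ be the value of $N$ at which the test stops.

**Lemma 1.** Suppose (T2) holds and the functions $c_{a,b}(\cdot)$ with $b\le l+1$ are constant near $x$. Then $\dim\mathfrak s_x=c_{k,l}$, and the values of $\mathfrak s_x$ at $x$ span a space of dimension $c_{0,l+1}$.

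*Proof.* Let $E\subset J^k$ be the image of $\mathcal R_l$, and let $E'\subset J^{k+1}$ be the image of $\mathcal R_{l+1}$. These are vector bundles near $x$. By (T2), truncation $E'\to E$ is bijective and truncation $E\to J^{k-1}$ is injective.

For a section $\sigma=(\sigma_\beta)$ of a jet bundle, define a section of one order less by
$$(S_i\sigma)_\beta=\partial_i\sigma_\beta-\sigma_{\beta+e_i}.$$
The $S_i$ commute with each other and with truncation. For a linear differential operator $Q$ we have $Q(S_i\sigma)=\partial_i(Q(\sigma))-(\partial_i\circ Q)(\sigma)$. So $S_i$ maps sections of $\mathcal R_{l+1}$ to sections of $\mathcal R_l$, and hence sections of $E'$ to sections of $E$.

Let $\tilde\sigma$ be the lift to $E'$ of a section $\sigma$ of $E$. Then $\nabla_i\sigma=S_i\tilde\sigma$ is a connection on $E$. The truncation of $\nabla_i\nabla_j\sigma$ to $J^{k-1}$ is $S_iS_j\tilde\sigma$, which is symmetric in $i,j$. By injectivity, $\nabla$ is flat.

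Parallel sections satisfy $\partial_i\sigma_\beta=\tilde\sigma_{\beta+e_i}$. Since $k\ge1$, they are exactly the $k$-jets of solutions of $\mathcal E$. Thus $\mathfrak s_x\cong E(x)$. As $E(x)$ is also the image of $\mathcal R_{l+1}(x)$, both claims follow. ∎

**Theorem 1.** Under (A1) and (A2), $N(\Sigma)$ is finite and every $\mathfrak s_x$ is finite-dimensional. Moreover:

1. If all sensors are rigid, then $N(\Sigma)\le q+3$, where $q=\sum_jp_j(p_j-1)/2$.
2. If $\mathcal Y_j$ itself spans the tangent space at some point for each free $j$, then $N(\Sigma)\le n4^n$.

*Proof.* **Finiteness.** Let $\mathbb K$ be the fraction field of the analytic functions on the chart. Put $\mathcal D=\mathbb K[\partial_1,\dots,\partial_n]$ and $\mathcal M=\mathcal D^n/\mathcal D\mathcal E$, both filtered by order. Let $\mathcal J\subset\mathbb K[\xi_1,\dots,\xi_n]$ be the radical of the annihilator of $\mathrm{gr}\,\mathcal M$.

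Gabber's theorem [15] concerns a filtered $\mathbb Q$-algebra with commutative Noetherian associated graded ring, and a finitely generated module with a good filtration. It states that the radical of the annihilator of the graded module is closed under the Poisson bracket. It therefore applies to $\mathcal J$. For vector fields, the symbols $\sigma(Y)=\langle\xi,Y\rangle$ satisfy $\{\sigma(Y),\sigma(Y')\}=\sigma([Y,Y'])$.

Let $\xi\ne0$ be a zero of $\mathcal J$ over the algebraic closure $\bar{\mathbb K}$. The fiber of $\mathrm{gr}\,\mathcal M$ at $\xi$ is nonzero. So some $v\ne0$ in $\bar{\mathbb K}^n$ is annihilated by the first-order symbols of all of $\mathcal E$. By (4), for every word we have, as formal power series in $t$,

$$\langle\xi,\Phi_w^*Y\rangle\,\langle dh^a_{j,w},v\rangle=0\ \ \text{(free)},\qquad \xi\odot\mu_{j,w}(v,\cdot)=0\ \ \text{(rigid)},$$

where $\odot$ is the symmetric product. For rigid $j$ this gives $dh_{j,w}(v)=0$.

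By (A1), $\langle dh^a_{j,w},v\rangle\ne0$ for some $j$, $a$ and word $\alpha$, so this $j$ is free. The series stays nonzero for every concatenation $\alpha\beta$. Since $\bar{\mathbb K}[[t]]$ is a domain, $\langle\xi,\Phi_w^*Y\rangle=0$ for the word $\alpha\beta$. Setting the times of $\alpha$ to zero gives the same for $\beta$. Thus $\xi$ annihilates $\mathcal Y_j$. By the Nullstellensatz,

$$\sigma(Y_0)\prod_{j\text{ free}}\sigma(Y_j)\in\mathcal J\qquad\text{for arbitrary }Y_0\text{ and all }Y_j\in\mathcal Y_j. \tag{5}$$

Suppose $b\,\sigma(Y)$ and $b\,\sigma(Y')$ lie in $\mathcal J$. Their Poisson bracket equals $b^2\sigma([Y,Y'])$ modulo $\mathcal J$. Since $\mathcal J$ is radical, $b\,\sigma([Y,Y'])\in\mathcal J$. So for fixed $b$, the fields $Y$ with $b\,\sigma(Y)\in\mathcal J$ form a $\mathbb K$-space closed under brackets.

Applying (A2) to one factor at a time, (5) holds for arbitrary $Y_j$. Hence all $\xi_i$ lie in $\mathcal J$, and $\dim_{\mathbb K}\mathcal M<\infty$.

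For fixed $k$ and large $l$, the number $c_{k,l}$ is the dimension of the image in $\mathcal M$ of the operators of order at most $k$. For large $k$ this image is $\mathcal M$. So (T2) eventually holds. Lemma 1 bounds $\dim\mathfrak s_x$ at generic points. Finitely many independent analytic germs remain independent at nearby points, so the bound holds everywhere.

**Bounds.** Fix a generic $x$ and put $V=T_xM$. Let $\mathcal A$ be the space of $T\in\mathrm{End}(V)$ that preserve all $K_{j,w}$ for free $j$ and are skew for all $\mu_{j,w}$ for rigid $j$. By (4), the kernel of $\mathcal R_l\to J^{l-1}$ consists of the symmetric $l$-linear maps $B:V^l\to V$ such that every $B(v_1,\dots,v_{l-1},\cdot)$ lies in $\mathcal A$.

Suppose this kernel vanishes for $l=\nu\ge2$. Then it vanishes for all $l\ge\nu$. For such $l$, the number $c_l=\dim\mathcal R_l$ is nonincreasing and equals $c_{k,l}$ whenever $k\ge\nu-1$. The test stops once $c_l=c_{l+1}$ or $c_l<n$. Therefore

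$$N(\Sigma)\le\nu+1+\max(c_\nu-n,0). \tag{6}$$

For rigid $j$ and $l\ge 2$, the expression $\mu_{j,w}(B(\dots,a,b),c)$ is symmetric in $a,b$ and skew in $b,c$. It therefore vanishes, so $B$ takes values in $K_{j,w}$.

In case 1, (A1) now allows $\nu=2$. Each $T\in\mathcal A$ induces a skew map $T_{j,w}$ on $V/K_{j,w}$. Its characteristic polynomial divides that of $T$ and is continuous in $t$, so it is constant. If the maps induced on all $V/K_j$ vanish, then every $T_{j,w}$ is nilpotent and skew, hence zero. Then $T=0$ by (A1). Thus

$$\mathcal A\hookrightarrow\bigoplus_j\mathfrak{so}(V/K_j). \tag{7}$$

It follows that $c_2\le n+q$, and (6) gives the bound.

In case 2, take $l=n$. Let $\alpha$ be the concatenation of the finitely many words needed for the spanning assumptions at $x$. Choose $n$ pairs $(j_i,t^i)$ with $\bigcap_iK_{j_i,(\alpha,t^i)}=0$. This property persists under small changes of the $t^i$.

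Take $v_i\in K_{j_i,(\alpha,t^i)}$ if $j_i$ is free, and $v_i$ arbitrary otherwise. Then $B(v_1,\dots,v_n)$ lies in all $n$ subspaces, so it is zero. For free $j$, analyticity shows that the $K_{j,(\alpha,t)}$ span $V$ as $t$ ranges over any open set. Hence $B=0$, and we may take $\nu=n$. Now (6) and $c_n\le\dim J^{n-1}=n\binom{2n-1}{n}$ give the bound. ∎

**Remark 1.** The test uses only differentiation and linear algebra. The $\mathbb K$-span of $\mathcal E$ has dimension at most $n^2+n$, and it is found by applying the $\delta_u$ until it stabilizes. For input-affine systems with rational data, the test is thus an algorithm. Under (T2), the brackets in $\mathfrak s_x$ and the maps $\mathrm{ad}_{f_u}$ can be read from the isomorphism $E'\cong E$ without solving a differential equation.

## IV. Systems with Autonomous Errors

### A. Existence of Linear Observed Structures

The next lemma needs neither (A1) nor (A2).

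**Lemma 2.** Suppose an error model near $x$ is autonomous to order $N\ge1$. Then near $x$:

1. the family of subspaces $(K_{j,w})_{j,w}$ is the same at any two points, up to one linear isomorphism of tangent spaces;
2. $c_{0,N}(\cdot)=n$, and all $c_{k,l}(\cdot)$ with $l\le N$ are constant.

*Proof.* Let $\hat\Phi_w$ be the flow on $Z$. Then $\Phi_w\circ\rho_z=\rho_{\hat\Phi_w(z)}\circ\phi_{w,z}$, where the error flow $\phi_{w,z}$ fixes $0$. Its $N$-jet at $0$ solves a differential equation involving only the $N$-jets of the $a_u$, so it is independent of $z$. Composing with the innovation shows that

$$\text{the $N$-jet at $0$ of }\ \iota_{j,\hat\Phi_w(z)}\circ h_{j,w}\circ\rho_z\ \text{ is independent of } z.$$

For $z,z'\in Z$ put $\psi=\rho_{z'}\circ\rho_z^{-1}$. We obtain

$$h_{j,w}\circ\psi=\eta_{j,w}\circ h_{j,w}\qquad\text{as $N$-jets at }\pi(z), \tag{8}$$

where $\eta_{j,w}=\iota_{j,\hat\Phi_w(z')}^{-1}\circ\iota_{j,\hat\Phi_w(z)}$ is admissible. So $\psi$ matches the $(N-1)$-jets of all $K_{j,w}$ and $\mu_{j,w}$ at $\pi(z)$ and $\pi(z')$. This proves claim 1.

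Let $\mathcal R_l^0\subset\mathcal R_l$ consist of the jets of fields that vanish at the base point. For such fields, the $(l-1)$-jet of a Lie derivative depends only on the $(l-1)$-jet of the object differentiated. Hence $\psi_*$ maps $\mathcal R^0_l(\pi(z))$ onto $\mathcal R^0_l(\pi(z'))$ for $l\le N$, compatibly with truncation.

Now let $z'=z(s)$ with $z(0)=z$, and put $X=\partial_s\psi|_{s=0}$. Differentiating (8) gives $Xh_{j,w}=\dot\eta_{j,w}\circ h_{j,w}$ as $N$-jets. Here $\dot\eta_{j,w}$ is a vector field on $M_j$, which is Killing if $j$ is rigid. So (4) holds to order $N-1$, and the $N$-jet of $X$ lies in $\mathcal R_N$.

The value $X(\pi(z))=d\pi(\dot z(0))$ is arbitrary, so $c_{0,N}(\pi(z))=n$. Consequently $c_{k,l}(\pi(z))$ equals $n$ plus the dimension of the image of $\mathcal R_l^0$ in $J^k$. This is independent of $z$. ∎

**Theorem 2.** Assume (A1) and (A2), and let $N=N(\Sigma)$. For any $x\in M$, the following are equivalent.

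- (a) Some error model near $x$ is autonomous to order $N$.
- (b) $\mathfrak s_x$ is transitive.
- (c) $\Sigma$ is linear observed near $x$.
- (d) Some error model near $x$ is exact.

If $c_{0,N}=n$, these conditions hold on an open dense set. Otherwise they hold nowhere.

*Proof.* (a)⇒(b). By Lemma 2, the ranks are constant near $x$, so they equal their generic values, and (T1) fails. Thus (T2) holds, and Lemma 1 gives transitivity.

(b)⇒(c). Let $\mathfrak g\subset\mathfrak s_x$ be any transitive subalgebra invariant under the $\mathrm{ad}_{f_u}$, for example $\mathfrak s_x$ itself. It is finite-dimensional by Theorem 1. By Lie's theorems, it generates a local action of a simply connected group $G$. Each $X\in\mathfrak g$ is the image of a right-invariant field $X^R$ under $\pi(g)=g\cdot x$. The projections of $\mathfrak g$ generate the required actions on the $M_j$.

The derivation $\mathrm{ad}_{f_u}$ of $\mathfrak g$ integrates to automorphisms of $G$. This gives a group affine field $F_u$ with $[F_u,X^R]=[f_u,X]^R$. Adding a left-invariant field preserves this relation, so we can arrange $d\pi(F_u(1))=f_u(x)$.

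For a function germ $\phi$ at $x$, put
$$\Delta\phi=F_u(\phi\circ\pi)-(f_u\phi)\circ\pi.$$
Then $\Delta\phi(1)=0$, and the bracket relation gives $X^R(\Delta\phi)=\Delta(X\phi)$. So all derivatives of $\Delta\phi$ vanish at $1$. By analyticity $\Delta\phi=0$, which means that $\pi$ takes $F_u$ to $f_u$.

(c)⇒(d). This is the construction of [2], [4]. Let $Z$ be a neighborhood of $1\in G$, and use a chart centered at $x$. Take $\hat f_u=F_u$, $\rho_g(\varepsilon)=g\cdot\varepsilon$ and $\iota_{j,g}(y)=g^{-1}\cdot y$. The innovation is $h_j(\varepsilon)$. By (2), the initial error $e\cdot x$ evolves to
$$\Psi_w(g)^{-1}\Psi_w(ge)\cdot x=\Psi_w(1)^{-1}\Psi_w(e)\cdot x,$$
which is independent of $g$.

(d)⇒(a) is immediate. The last assertion follows from Lemma 1 at generic points and from Lemma 2. ∎

**Corollary 1.** Assume (A1) and (A2). The local group laws with identity $x$ that make $\Sigma$ linear observed correspond bijectively to the transitive $n$-dimensional subalgebras of $\mathfrak s_x$ that are invariant under all $\mathrm{ad}_{f_u}$.

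*Proof.* In any linear observed structure, the generators of the action project under the $h_j$ as required and are normalized by the $f_u$. So they lie in $\mathfrak s_x$. A local group law is determined by its identity and its right-invariant fields. Conversely, apply the proof of (b)⇒(c) to the given subalgebra. ∎

The search over all local group laws is thus a system of polynomial conditions on a subspace of one finite-dimensional algebra.

**Remark 2 (Jacobians are not enough).** Take $\dot p=\gamma(s)$, $\dot s=0$, with the rigid output $y=p\in\mathbb R^d$, $d\ge2$. Let $\gamma$ be a unit-speed curve with Frenet frame $Q$ and positive curvatures. Suppose $\kappa_1,\dots,\kappa_{d-2}$ are constant and $\kappa_{d-1}$ is not.

Write $p=\hat p+Q(\hat s)\eta$ and $s=\hat s+\sigma$, with innovation $\eta$. Then $\dot\sigma=0$ and $\dot\eta=Q(\hat s)^\top(\gamma(\hat s+\sigma)-\gamma(\hat s))$. By the Frenet equations, this model is autonomous to order $d-1$.

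Now let $X=(\Omega p+\tau)\cdot\partial_p+\phi\,\partial_s\in\mathfrak s_x$. The projection of $[f,X]$ is Killing, so $\Omega\gamma-\phi\gamma'=\Omega'p+\tau'$ with $\Omega'$ skew. Differentiating in $p$ shows that $\Omega'$ has rank at most one, so $\Omega'=0$. If $\phi(x)\ne0$, then $\gamma$ is locally an orbit of rigid motions, and all its curvatures are constant. Hence $\mathfrak s_x$ is not transitive. No order independent of the dimensions can therefore work in Theorem 2.

**Remark 3 ((A2) cannot be dropped).** Take $\dot x_1=u_1+u_2x_1^3$, $\dot x_2=0$, with the free output $y=x$. Let $Z$ consist of the polynomial maps $\rho$ of degree at most $N$ with invertible linear part. Let $\dot\rho$ be the Taylor polynomial of $f_u\circ\rho$ of degree $N$, and let $\iota=\rho^{-1}$. This gives autonomy to any prescribed order $N$. However, the $f_u$ generate an infinite-dimensional Lie algebra, so the system is nowhere linear observed.

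### B. Classification for Rigid Sensors

The key fact is that the dynamics cannot deform the rotations seen by a rigid sensor, except by conjugation.

**Lemma 3.** Let $\lambda=(\Omega,\tau):\mathfrak g\to\mathfrak{se}(d)$ be a homomorphism from a finite-dimensional Lie algebra, with rotation part $\Omega$. Suppose its action has an open orbit in $\mathbb R^d$, or that $d=3$, $\tau=0$ and it has an open orbit in $S^2$. Then for every derivation $D$ of $\mathfrak g$ there is $\Theta\in\mathfrak{so}(d)$ such that $\Omega(D\xi)=[\Theta,\Omega(\xi)]$ for all $\xi$.

*Proof.* We first show that every nontrivial irreducible summand of $\Omega$ is a composition factor of the adjoint module $\mathfrak g$. For the sphere, $\Omega(\mathfrak g)=\mathfrak{so}(3)$, and the module $\mathbb R^3\cong\mathfrak{so}(3)$ is a quotient of $\mathfrak g$.

For $\mathbb R^d$, let $W$ be the space of translations in $\lambda(\mathfrak g)$. It is $\Omega$-invariant and, as a module, a subquotient of $\mathfrak g$. The algebra $\lambda(\mathfrak g)/W\cong\Omega(\mathfrak g)$ acts on $\mathbb R^d/W\cong W^\perp$ by Killing fields, with an open orbit.

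Take a basis $\Omega_i$ of $\Omega(\mathfrak g)$ that is orthonormal for the invariant inner product of $\mathfrak{so}(d)$, and let $X_i$ be the corresponding fields on $W^\perp$. The function $\sum_i|X_i(y)|^2$ is invariant, so it is constant on an open set. Its quadratic part $\sum_i|\Omega_iy|^2$ therefore vanishes. Thus $\Omega$ is trivial on $W^\perp$, which proves the claim.

The claim applies equally to every $\lambda\circ e^{tD}$. The representations $\Omega\circ e^{tD}$ are completely reducible, so they fall into finitely many isomorphism classes. The set of $t$ with $\Omega\circ e^{tD}\cong\Omega$ is then a subgroup of finite index in $\mathbb R$, and hence is $\mathbb R$.

By polar decomposition, isomorphic orthogonal representations are conjugate under $\mathrm O(d)$. So the curve $\Omega\circ e^{tD}$ lies in the $\mathrm O(d)$-orbit of $\Omega$, which is a compact submanifold. Its derivative at $t=0$ is tangent to that orbit, as required. ∎

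**Theorem 3.** Suppose all sensors are rigid and (A1) holds. Then an error model near $x$ that is autonomous to order $q+3$ exists if and only if there are

- a multi-frame system (3),
- a connected Lie subgroup $H\subset\prod_j\mathrm{TFG}(d_j,k)$ invariant under its dynamics, and
- a submersion $\pi$ from a neighborhood of the identity in $H$ to $M$, with $\pi(I)=x$,

such that $\pi$ takes the dynamics (3) to $f_u$ and $h_j(\pi(T))=[\,I\ \ 0\,]T_jb_j$.

If in addition all $d_j=3$ and $H$ projects onto each rotation group, then $H$ is locally isomorphic to a product of groups $\mathrm{TFG}(3,k_i)$ with $k_i\ge0$.

*Proof.* **Necessity.** By Theorems 1 and 2, $\Sigma$ is linear observed under the simply connected group $G$ constructed from $\mathfrak s_x$. Let $\mathfrak g$ be its Lie algebra. Write $F_u$ as the generator of the automorphisms $e^{tD_u}$ plus the left-invariant field of some $\xi_u\in\mathfrak g$.

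Fix a sensor and drop its index. Its action is given by some $\lambda=(\Omega,\tau)$. The orbit of $h(x)$ is open because $h$ is a submersion, so Lemma 3 gives $\Theta_u$ for each $D_u$.

Call a linear map $\tau':\mathfrak g\to\mathbb R^d$ a *cocycle* if

$$\tau'([\xi,\eta])=\Omega(\xi)\tau'(\eta)-\Omega(\eta)\tau'(\xi).$$

Let the columns of $\mathbf t=[\tau_1\ \cdots\ \tau_k]$ be a basis of the cocycles. Then

$$\Lambda(\xi)=\begin{bmatrix}\Omega(\xi)&\mathbf t(\xi)\\0&0\end{bmatrix}$$

is a Lie algebra homomorphism. It integrates to a homomorphism $\Lambda:G\to\mathrm{TFG}(d,k)$.

Since $D_u$ is a derivation and $\Omega\circ D_u=[\Theta_u,\Omega]$, substitution shows that $\Theta_u\tau'-\tau'\circ D_u$ is a cocycle whenever $\tau'$ is. Hence $\Theta_u\mathbf t-\mathbf t\circ D_u=\mathbf tL_u$ for some matrix $L_u$. With $S_u=\mathrm{diag}(\Theta_u,L_u)$, this says

$$\Lambda(D_u\xi)=[S_u,\Lambda(\xi)]. \tag{9}$$

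Therefore, along $F_u$, the matrix $T=\Lambda(g)$ satisfies

$$\dot T=S_uT+T\big(\Lambda(\xi_u)-S_u\big),$$

which has the form (3). The map $\tau$ is itself a cocycle, say $\tau=\mathbf tc$. Thus $h(g\cdot x)=[\,I\ \ 0\,]Tb$ with $b=(h(x);c)$. Do this for every sensor, and add zero columns to obtain a common $k$.

By (9), the common kernel of the $\Lambda_j$ in $\mathfrak g$ is invariant under all $D_u$. The corresponding fields on $M$ annihilate every $h_j$ and form an $\mathrm{ad}_{f_u}$-invariant space. By induction they annihilate all $f_{u_1}\cdots f_{u_r}h_j^a$, so they vanish by (A1). Hence $(\Lambda_j)_j$ is a local isomorphism of $G$ onto a Lie subgroup $H$, and the orbit map gives $\pi$.

**Sufficiency.** The restriction of (3) to $H$ is group affine, and its outputs $\tilde h_j$ are equivariant for isometric actions. By (2),
$$\tilde h_{j,w}(gT)=\varphi_w(g)\cdot\tilde h_{j,w}(T).$$
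So the distribution $\bigcap_{j,w}\ker d\tilde h_{j,w}$ is left-invariant. By (A1) it equals $\ker d\pi$ on a dense set, and hence everywhere near the identity. Left translations therefore descend to a local action on $M$. Thus $\Sigma$ is linear observed near $x$, and Theorem 2 gives an exact model.

**The product case.** The image $\mathfrak k$ of the Lie algebra of $H$ in $\mathfrak{so}(3)^m$ projects onto every factor. So $\mathfrak k\cong\mathfrak{so}(3)^s$, and each projection factors through one simple ideal. The kernel $\mathfrak n$ consists of translations. It is therefore abelian, and it is a sum of standard modules of these simple ideals. Levi's theorem gives the splitting $\mathfrak k\ltimes\mathfrak n$, which is the Lie algebra of a product of two-frame groups. ∎

**Remark 4.** No group, frame or matrix structure on the state space is assumed in Theorem 3. For rigid sensors, it shows that the list in [1] is locally complete among all error models, once subgroups and unobservable quotients are allowed. For $m$ sensors with values in $\mathbb R^3$ or $S^2$, the required order is at most $3m+3$.

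### C. Classification for One Scalar Sensor

**Theorem 4.** Suppose $\Sigma$ has a single free sensor, with $p_1=1$, and satisfies (A1). Then (A2) holds and $N(\Sigma)\le4$. An error model near $x$ that is autonomous to order four exists if and only if local state and output coordinates put $\Sigma$ in one of these forms:

1. $\dot x=A_ux+b_u$ and $y=Cx$;
2. $\dot g=A_ug+gB_u$ on $\mathrm{SL}(2,\mathbb R)$, with $y\in\mathbb{RP}^1$ the line spanned by the first column of $g$.

*Proof.* At a generic point, the covectors $dh_w$ span $V^*$. Since $n\ge2$, two of the hyperplanes $K_w$ are distinct. They span $V$, which gives (A2).

If $T\in\mathcal A$, each $dh_w$ is an eigenvector of $T^*$. The eigenvalue is continuous in $t$, hence constant, so $T$ is scalar. A symmetric map of the form $B(v,v')=\beta(v)v'$ is zero. Thus $\nu=2$ and $c_2\le n+1$, and (6) gives $N(\Sigma)\le4$.

Both listed forms are linear observed. Conversely, suppose the error model exists. By Lemma 2, the argument above is valid at $x$ itself. So an element of $\mathfrak s_x$ vanishing at $x$ is determined by its linear part, which is scalar. By Theorem 2, $\mathfrak s_x$ is transitive, and its dimension is $n$ or $n+1$.

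*Dimension $n+1$.* Some $E\in\mathfrak s_x$ vanishes at $x$ and has linear part $I$. By Poincaré's linearization theorem, $E=\sum_i x_i\partial_i$ in suitable coordinates. A finite-dimensional $\mathrm{ad}_E$-invariant space is spanned by homogeneous fields, so $\mathfrak s_x=\mathrm{span}\{\partial_1,\dots,\partial_n,E\}$. Each $f_u$ normalizes the derived algebra $\mathrm{span}\{\partial_i\}$, so it is affine. The hyperplane field $K$ is translation invariant. This is form 1.

*Dimension $n$.* Now $M$ is locally a group with Lie algebra $\mathfrak g$, and $K$ is the left-invariant distribution of a subalgebra $\mathfrak h$ of codimension one. By (2), each $K_w$ is left-invariant and is the image of $\mathfrak h$ under an element of the identity component $\mathrm{Aut}(\mathfrak g)^0$.

Let $\mathfrak c$ be the largest ideal of $\mathfrak g$ in $\mathfrak h$. By Lie's classification of finite-dimensional transitive algebras on the line [18], $\mathfrak g/\mathfrak c$ is $\mathbb R$, $\mathfrak{aff}(1)$ or $\mathfrak{sl}(2,\mathbb R)$.

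In the first two cases, a left-invariant form $\theta$ with kernel $\mathfrak h$ satisfies $d\theta=-\chi\wedge\theta$. Here $\chi$ is zero, or is the character of $\mathfrak g$ on the derived line of $\mathfrak{aff}(1)$. The adjoint module has finitely many composition factors, so $\mathrm{Aut}(\mathfrak g)^0$ fixes $\chi$. The forms defining the $K_w$ thus satisfy the same equation, and they span $\mathfrak g^*$.

Write $\chi=da$ locally. Then $e^a\theta'$ is closed for every left-invariant form $\theta'$. A basis of these closed forms gives coordinates in which all $K_w$ are constant. So $\partial_1,\dots,\partial_n$ and $\sum_i x_i\partial_i$ all lie in $\mathfrak s_x$, contradicting $\dim\mathfrak s_x=n$.

Hence $\mathfrak g/\mathfrak c=\mathfrak{sl}(2,\mathbb R)$. Only finitely many ideals have a simple quotient, so $\mathrm{Aut}(\mathfrak g)^0$ preserves $\mathfrak c$. Then $\mathfrak c\subset\bigcap_wK_w=0$. All derivations of $\mathfrak{sl}(2,\mathbb R)$ are inner, and $\mathfrak h$ is the stabilizer of a line. This is form 2. ∎

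## V. Application in Navigation

Consider the depth-camera inertial system of [1, Section V], without noise and with gravity $\mathbf g\ne0$:

$$\dot R=R\,\boldsymbol\omega^\times,\quad \dot p=v,\quad \dot v=R\mathbf a+\mathbf g,\quad \dot R_c=0,\quad\dot p_c=0,$$

$$y_j=R_c^\top\big[R^\top(\ell_j-p)-p_c\big].$$

The inputs $\boldsymbol\omega,\mathbf a\in\mathbb R^3$ are arbitrary, and the $\ell_j$ are known landmarks. The group chosen in [1] makes the outputs invariant, but the dynamics are then not group affine. Whether this compromise is necessary depends on how the outputs are grouped.

**Proposition 1.**

1. If three non-collinear landmarks form one free sensor, valued in the manifold of their possible joint readings, the system is globally linear observed on $\mathrm{SE}_2(3)\times\mathrm{SE}(3)$.
2. If some single landmark is a sensor on its own, free or rigid, no error model near any point is autonomous even to order one.

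*Proof.* 1. Let $\chi=(R,p,v)\in\mathrm{SE}_2(3)=\mathrm{TFG}(3,2)$. Let $\Pi:\mathrm{SE}_2(3)\to\mathrm{SE}(3)$ be the homomorphism that drops $v$, and let $C=(R_c,p_c)^{-1}$. The three readings are equivalent to the camera pose $\mathbf Y=\Pi(\chi)C^{-1}$.

Use the direct product law in the variables $(\chi,C)$. The dynamics are group affine [2]. The formula $(\chi,C)\cdot\mathbf Y=\Pi(\chi)\mathbf YC^{-1}$ defines a linear action on $4\times4$ matrices, and the output is its value at $I$. With errors $e_\chi=\hat\chi^{-1}\chi$ and $e_C=\hat C^{-1}C$, the innovation is

$$\Pi(\hat\chi)^{-1}\,\mathbf Y\,\hat C=\Pi(e_\chi)\,e_C^{-1}.$$

2. Under first-order autonomy, Lemma 2 shows that, for a fixed input, the map from the initial state to the sensor's output trajectory has locally constant rank. Take any state, with attitude $R_0$. Apply $\boldsymbol\omega=0$ and $\mathbf a=-R_0^\top\mathbf g$. From an arbitrary initial state, the output is

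$$y(t)=y(0)-t\,R_c^\top R^\top v-\tfrac12t^2R_c^\top\mathbf q,\qquad \mathbf q=\mathbf a+R^\top\mathbf g.$$

The first two coefficients have rank six in $(p,v)$, and the third does not involve $(p,v)$. At $R=R_0$ we have $\mathbf q=0$, and the third coefficient has rank two.

At nearby states where $R^\top\mathbf g$ is not parallel to $\mathbf a$, it has rank three. Indeed, $R_c$ changes its direction freely, and $|\mathbf q|^2$ has nonzero differential in $R$. So the total rank jumps from eight to nine, a contradiction. ∎

The action in part 1 uses two blocks at once and is not among the observations listed in [1, Theorem 4]. The same methods determine how far this construction extends along a chain of transformations.

**Proposition 2.** Let $\dot T_i=T_iu_i$ on $\mathrm{SE}(3)$ for $i=1,\dots,k$, with arbitrary inputs $u_i\in\mathfrak{se}(3)$ and the free output $\mathbf Y=T_1\cdots T_k$. For $k\le2$, the system is globally linear observed. For $k\ge3$, no error model near any point is autonomous to order one.

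*Proof.* The case $k=1$ is clear. For $k=2$, use the product law in $(T_1,T_2^{-1})$ and the two-sided action above.

Let $k\ge3$ and $\mathfrak e=\mathfrak{se}(3)$. Take $u_1,u_2$ constant and the other inputs zero. Then
$$\mathbf Y(t)=e^{tA}e^{tB}\mathbf Y(0),\qquad A=\mathrm{Ad}_{T_1}u_1,\quad B=\mathrm{Ad}_{T_1T_2}u_2.$$
Since $k\ge3$, the initial values of $T_1$, $T_1T_2$ and $\mathbf Y$ vary independently.

At a given state, choose the inputs so that $B=-A$ and $A$ has nonzero rotation part. Both $\delta A$ and $\delta B$ range over $[\mathfrak e,A]$, and variations with $\delta B=-\delta A$ are invisible. So the rank of the output trajectory is at most $6+\dim[\mathfrak e,A]$.

Now change $T_2$ slightly so that the rotation axes of $A$ and $B$ are not parallel. The quantities $\mathbf Y(0)$ and $A+B$ already give rank $6+\dim([\mathfrak e,A]+[\mathfrak e,B])$. This is strictly larger, because the rotation parts of the two subspaces are different planes. This contradicts Lemma 2. ∎

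## VI. Conclusion

For analytic systems satisfying (A1) and (A2), an error that is autonomous to a computable finite order exists exactly when the system is locally linear observed. The group can be computed from the equations. For rigid sensors the system always comes from a subgroup of a multi-frame group. Free sensors allow further structures, one of which makes inertial odometry with unknown camera extrinsics exactly linear observed. The classification theorems are local, and they do not cover unobservable systems or free sensors that violate (A2).
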